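# The Skellam Rule for Random-Sign IBLTs: A Short Proof of the Uniform Miss-Rate Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

When a random-sign Invertible Bloom Lookup Table (IBLT) with $M$ cells fails to decode, Wu's Skellam rule turns its squared counts into an upper bound on the unknown difference size $d$. Assume fully random hashes, ideal peeling, and a fixed number $k\ge3$ of cells per key. Wu proved that, as $M\to\infty$, the probability of an underestimate given failure is asymptotically at most the target risk $u$, uniformly in $d\ge2$. The proof treats four ranges of $d$ and uses the Chen–Stein method, a martingale central limit theorem, and cumulant bounds on typical hypergraphs.

We give a short, self-contained proof in the same model. Its main tool is a Taylor bound for symmetric steps on the integers. This bound compares the statistic directly with the Skellam distribution for all $d$ at once. It also shows that, at high load, conditioning on failure has little effect. A first-moment count handles the conditioning at low load. The proof uses no limit theorem and gives a rate: the conditional miss rate is at most $u+O_k(M^{-1/8})$ for every $d\ge2$ and every sign composition.

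## 1 Introduction

In set reconciliation, two parties want to list the $d$ keys on which their sets differ. With an IBLT [6, 4], each party hashes every key to $k$ of $M$ cells, and the receiver peels the difference of the two tables. Since $M$ is chosen before $d$ is known, peeling may fail. A two-round protocol [14] then computes an upper bound $U$ on $d$ from the failed table and uses it to size a second table. The relevant error probability is the *conditional miss rate* $\Pr(U<d\mid F)$, where $F$ is the failure event.

Wu [13] introduced the random-sign IBLT, in which every key carries an independent random sign, and the *Skellam rule* for computing $U$. The main theorem of that paper [13, Theorem 5.6] bounds the conditional miss rate by $u+o(1)$, uniformly over $d\ge2$. It rests on a uniform approximation of the post-failure distribution of the sum of squared counts [13, Theorem 5.4].

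Two features make uniformity difficult. The statistic is discrete when $d=O(\sqrt M)$ and nearly Gaussian for larger $d$. The failure event also changes, from a rare collision of two keys to a large core. Wu handles the four ranges of Table 1.1 separately and joins them by subsequence arguments. We know of no other proof.

*Table 1.1: The four ranges in the proof of [13].*

| Range | Identifying the distribution | Conditioning on failure |
|---|---|---|
| $d=O(\sqrt M)$ | matching structure, Chen–Stein, Poisson thinning | planted duplicate pair |
| $\sqrt M\ll d\ll M$ | martingale CLT, Rosenthal's inequality | planted duplicate pair |
| $d\asymp M$ | cumulants on a dependency graph | degree truncation, typical bounded differences |
| $d\gg M$ | martingale CLT, Rosenthal's inequality | failure is certain |

Our starting point is that adding a key moves the statistic by a *symmetric integer* step $W$. This has two consequences.

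First, the effect of the step on a test function is determined by $\mathbb EW^2$, up to an error controlled by $\mathbb E(W^4-W^2)$. The error vanishes for steps in $\{-1,0,1\}$, and for large steps it is the usual fourth-order Taylor remainder. One calculation therefore covers the discrete range, the Gaussian range, and everything between them.

Second, a symmetric step has no first-order effect. After we average a test function over the signs, each key has very little influence on the result. At high load this average is so concentrated that conditioning on failure hardly changes it. We never need the distribution of the statistic on an individual hypergraph.

**Main results and contributions.** Fix $k\ge3$, and assume fully random hashes and ideal peeling. We prove that the post-failure distribution is within Kolmogorov distance $O_k(M^{-1/8})$ of Wu's null distribution for all $d\ge2$ (Theorem 5.1). Hence the Skellam rule has conditional miss rate at most $u+O_k(M^{-1/8})$ (Theorem 5.2). These statements contain Theorems 5.4 and 5.6 of [13], which give no rate. Proposition 3.2 replaces the whole middle column of Table 1.1. We keep Wu's idea of planting a duplicate pair at low load and prove the version we need. No result of [13] is assumed.

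**Structure of the paper.** Section 2 defines the model and the rule. Section 3 proves the Skellam approximation without conditioning, and Section 4 accounts for failure. Section 5 deduces the main theorems. Section 6 credits the methods, and Section 7 discusses limitations. The appendices list the notation and prove a standard moment inequality and a corollary.

## 2 Model and the Skellam rule

We recall the setting of [13] and reduce the problem to one integer-valued quadratic form. Throughout, $k\ge3$ is fixed, $M>k$, $d\ge2$, and
$$c=d/\sqrt M .$$
We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ that depends only on $k$.

### 2.1 The random-sign IBLT and ideal peeling

The differing keys choose independent uniform $k$-subsets $S_1,\dots,S_d$ of $[M]$. We call $\mathcal G=(S_1,\dots,S_d)$ the *mapping*. Key $i$ has a fixed direction $s_i\in\{\pm1\}$, which records the party that holds it. It also has a uniform random sign $\varepsilon_i$. The random signs are independent of each other and of $\mathcal G$.

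The key adds $s_i\varepsilon_i$ to the count of each of its cells. For any directions, the products $s_i\varepsilon_i$ are again independent uniform signs, independent of $\mathcal G$. We rename them $\varepsilon_i$, so everything below holds for every sign composition, that is, for every split of the keys between the parties. The count of cell $v$ is
$$C_v=\sum_{i:\,v\in S_i}\varepsilon_i .$$

Ideal peeling repeatedly removes a key that is alone in some cell. The event $F$ is that some keys are never removed. A *stopping set* is a nonempty set of keys that covers no cell exactly once. The keys left when peeling stalls form a stopping set. Conversely, no member of a stopping set can be the first member to be removed. Thus $F$ is the event that a stopping set exists, and it depends only on $\mathcal G$.

There is no stopping set of size one. Those of size two are the *duplicate pairs* $\{i,j\}$ with $S_i=S_j$. In particular, $F$ contains the event $D=\{S_{d-1}=S_d\}$, and so
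$$\Pr(F)\ge\Pr(D)\ge M^{-k}. \tag{2.1}$$

### 2.2 The test statistic and the rule

Let $H_{ij}=|S_i\cap S_j|$, and for $0\le n\le d$ put
$$T_n=\sum_{i<j\le n}H_{ij}\,\varepsilon_i\varepsilon_j .$$
Expanding the squares gives $\sum_vC_v^2=kd+2T_d$. The test statistic is therefore
$$\widetilde d=\frac1k\sum_vC_v^2=d+\frac2kT_d . \tag{2.2}$$

An overlap $H=H_{12}$ satisfies $0\le H\le k$, $\mathbb EH=k^2/M$, and $\mathbb E[H(H-1)]=k^2(k-1)^2/(M(M-1))$. Since $H^2\le kH$ and $H^4-H^2\le k(k+1)H(H-1)$,
$$\mathbb EH^2\lesssim M^{-1},\qquad \mathbb E(H^4-H^2)\lesssim M^{-2}. \tag{2.3}$$

A *symmetric Skellam variable of variance $\nu$* is the difference of two independent $\operatorname{Pois}(\nu/2)$ variables. Its characteristic function is $e^{-\nu(1-\cos t)}$, and its fourth moment is $\nu+3\nu^2$. The family is closed under independent sums.

**Definition 2.1 (Null distribution and Skellam rule [13]).** For an integer $n\ge2$, let $Z_n$ be symmetric Skellam with variance $2\lambda_n=\binom{n-2}2k^2/M$. Let $\eta$ be a uniform sign independent of $Z_n$, and put
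$$Y_n=k\eta+Z_n .$$
Let $G_n$ be the CDF of $n+\frac2kY_n$. For a target risk $u\in(0,1/2)$, the Skellam rule returns
$$U=\sup\{n\ge2:\ G_n(\widetilde d)>u\}.$$

The set is nonempty because $G_2(\widetilde d)\ge G_2(0)=1/2$.

By Eq. (2.2), we must compare $T_d$, conditioned on $F$, with $Y_d$. We take $\eta=\varepsilon_{d-1}\varepsilon_d$ and take all Skellam variables independent of the table. Both sides will be compared with
$$T^*=k\eta+T_{d-2},$$
whose two terms are independent.

## 3 Skellam approximation before conditioning

We first prove the Taylor bound. We then use it to compare $T^*$ with $Y_d$, with no restriction on $d$.

### 3.1 Symmetric steps on the integers

For bounded $f:\mathbb Z\to\mathbb R$, write $\|f\|=\sup_x|f(x)|$ and
$$\Delta f(x)=f(x+1)-2f(x)+f(x-1).$$
Thus $\Delta f$ is a second difference and $\Delta^2f$ is a fourth difference.

**Lemma 3.1 (Taylor bound for symmetric steps).** *Let $W$ be a symmetric integer-valued variable with finite fourth moment. For bounded $f$ and $x\in\mathbb Z$,*
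$$\bigl|\mathbb Ef(x+W)-f(x)\bigr|\le\tfrac12\|\Delta f\|\,\mathbb EW^2, \tag{3.1}$$
$$\bigl|\mathbb Ef(x+W)-f(x)-\tfrac12\Delta f(x)\,\mathbb EW^2\bigr|\le\tfrac14\|\Delta^2f\|\,\mathbb E(W^4-W^2). \tag{3.2}$$

*Proof.* By conditioning on $|W|$, we may assume that $W=\pm a$ for an integer $a\ge1$. The tent function $b\mapsto(a-|b|)_+$ sums to $a^2$. Its second difference is $1$ at $\pm a$, $-2$ at $0$, and zero elsewhere. Summation by parts gives
$$\mathbb Ef(x+W)-f(x)=\frac12\sum_b(a-|b|)_+\,\Delta f(x+b)=\frac{a^2}2\,\mathbb E\,\Delta f(x+W'),$$
where $\Pr(W'=b)=(a-|b|)_+/a^2$. This proves Eq. (3.1). The variable $W'$ is symmetric and satisfies $W'^2\le a^2-1$. Applying Eq. (3.1) to $\Delta f$ and $W'$ proves Eq. (3.2). ∎

### 3.2 Replacing the keys one at a time

Key $j$ moves the statistic by a step of variance about $(j-1)k^2/M$. We replace that step by an independent Skellam step with this variance.

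**Proposition 3.2 (Skellam approximation for all $d$).** *For every bounded $f:\mathbb Z\to\mathbb R$,*
$$\bigl|\mathbb Ef(T^*)-\mathbb Ef(Y_d)\bigr|\lesssim M^{-1/2}\bigl(c^2\|\Delta f\|+c^3\|\Delta^2f\|\bigr).$$

*Proof.* For $1\le j\le d-2$, let
$$W_j=T_j-T_{j-1}=\varepsilon_j\sum_{i<j}H_{ij}\varepsilon_i,\qquad \nu_j=\frac{(j-1)k^2}M .$$
Given the cells and signs of the first $j-1$ keys, $W_j$ is symmetric. Denote its conditional second moment by $V_j$.

Let $\zeta_j$ be independent symmetric Skellam variables of variance $\nu_j$. Their sum has the distribution of $Z_d$. Put
$$f_j(x)=\mathbb Ef(x+k\eta+\zeta_{j+1}+\dots+\zeta_{d-2}).$$
Telescoping gives
$$\mathbb Ef(T^*)-\mathbb Ef(Y_d)=\sum_{j=1}^{d-2}\mathbb E\bigl[f_j(T_{j-1}+W_j)-f_j(T_{j-1}+\zeta_j)\bigr].$$
Each $f_j$ is an average of translates of $f$, so $\|\Delta f_j\|\le\|\Delta f\|$ and $\|\Delta^2f_j\|\le\|\Delta^2f\|$. We condition on the first $j-1$ keys and apply Eq. (3.2) to $W_j$ and to $\zeta_j$. The $j$-th summand then has absolute value at most
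$$\|\Delta f\|\,\mathbb E|V_j-\nu_j|+\|\Delta^2f\|\bigl(\mathbb E(W_j^4-W_j^2)+3\nu_j^2\bigr). \tag{3.3}$$

*Second moment.* Let $C'_v$ be the counts produced by the first $j-1$ keys. Then $W_j=\varepsilon_j\sum_{v\in S_j}C'_v$ and $\sum_vC_v'^2=k(j-1)+2T_{j-1}$. Averaging $W_j^2$ over $S_j$ gives
$$V_j=\nu_j+\frac{2k}MT_{j-1}+\frac{k(k-1)}{M(M-1)}\Bigl[\Bigl(\sum_vC'_v\Bigr)^2-\sum_vC_v'^2\Bigr].$$
The two nonnegative terms in the bracket have means $k^2(j-1)$ and $k(j-1)$. The sign products of distinct pairs are orthogonal, so $\mathbb ET_{j-1}^2=\binom{j-1}2\mathbb EH^2\lesssim j^2/M$. Hence
$$\mathbb E|V_j-\nu_j|\lesssim jM^{-3/2}.$$

*Fourth moment.* Given $S_j$ and $\varepsilon_j$, the step $W_j$ is a sum of $j-1$ independent symmetric terms whose absolute values are distributed as $H$. By Eq. (2.3),
$$\mathbb E(W_j^4-W_j^2)=(j-1)\,\mathbb E(H^4-H^2)+3(j-1)(j-2)(\mathbb EH^2)^2\lesssim j^2M^{-2}.$$
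Also $\nu_j^2\lesssim j^2M^{-2}$.

The sum of Eq. (3.3) over $j$ is thus $\lesssim d^2M^{-3/2}\|\Delta f\|+d^3M^{-2}\|\Delta^2f\|$, which is the stated bound. ∎

## 4 The effect of conditioning on failure

At low load we replace conditioning on $F$ by conditioning on $D$. At high load we drop the conditioning. We then compare both resulting distributions with that of $T^*$. The peeling threshold plays no role.

### 4.1 At low load, failure plants a duplicate pair

When large stopping sets are rare, the indicator of failure is almost equal to the number of duplicate pairs. Weighting by that number amounts to planting one pair.

**Proposition 4.1 (Conditioning at low load).** *If $d\le M/(16k)$ and $f:\mathbb Z\to[0,1]$, then*
$$\bigl|\mathbb E[f(T_d)\mid F]-\mathbb E[f(T_d)\mid D]\bigr|\lesssim dM^{-3/2}.$$

*Proof.* Let $N$ count the duplicate pairs, and let $L$ count the stopping sets of size at least three. Every mapping satisfies
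$$|N-\mathbf 1_F|\le2L. \tag{4.1}$$
Indeed, if $N=0$, then $\mathbf 1_F\le L$. If $N\ge1$, fix one duplicate pair. Its union with any other duplicate pair is a stopping set of size three or four, and each union arises at most twice. Hence $N-1\le2L$.

Put $m=\mathbb E[f(T_d)\mid F]$, so that $\mathbb E[\mathbf 1_F(f(T_d)-m)]=0$. By symmetry among the keys,
$$\mathbb EN\cdot\bigl(\mathbb E[f(T_d)\mid D]-m\bigr)=\mathbb E\bigl[N(f(T_d)-m)\bigr]=\mathbb E\bigl[(N-\mathbf 1_F)(f(T_d)-m)\bigr].$$
By Eq. (4.1), the difference in the proposition is at most $2\,\mathbb EL/\mathbb EN$. Here $\mathbb EN=\binom d2/\binom Mk\ge d^2/(4M^k)$.

To bound $\mathbb EL$, fix $r\le d$ keys and reveal their $kr$ cells one at a time, sampling without replacement within each key. Given the past, a draw repeats an earlier cell with probability at most $kr/M<1$. A stopping set covers at most $kr/2$ cells, so at least half of its draws are repeats. A union bound over the positions of the repeats shows that the $r$ keys form a stopping set with probability at most $2^{kr}(kr/M)^{kr/2}$. Since $\binom dr\le(3d/r)^r$,
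$$\mathbb EL\le\sum_{r=3}^dx_r^{\,r},\qquad x_r=\frac{3d}r\Bigl(\frac{4kr}M\Bigr)^{k/2}=x_1r^{k/2-1}.$$
The assumption on $d$ gives $x_r\le x_d\le3\cdot2^{-k}<1/2$. Therefore
$$\mathbb EL\le\sum_{r=3}^dx_r^3\,2^{3-r}\le x_1^3\sum_{r\ge3}r^{3k/2}\,2^{3-r}\lesssim d^3M^{-3k/2}.$$
It follows that $\mathbb EL/\mathbb EN\lesssim dM^{-k/2}\le dM^{-3/2}$. ∎

### 4.2 At high load, failure barely changes the distribution

Here we use only Eq. (2.1) and the fact that $F$ is determined by the mapping. We also need a standard inequality for the $L^p$ norm $\|\cdot\|_p$. If $\xi_1,\dots,\xi_d$ are bounded martingale differences and $p\ge2$ is an even integer, then
$$\Bigl\|\sum_i\xi_i\Bigr\|_p^2\le(p-1)\sum_i\|\xi_i\|_p^2. \tag{4.2}$$
See Rio [11]. Appendix B includes the short proof.

**Proposition 4.2 (Removing the conditioning).** *For every $d\ge2$ and every bounded $f:\mathbb Z\to\mathbb R$,*
$$\bigl|\mathbb E[f(T_d)\mid F]-\mathbb Ef(T_d)\bigr|\lesssim M^{1/8}\sqrt d\,\Bigl(1+\frac dM\Bigr)\|\Delta f\|.$$

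*Proof.* Let $p=8k$ and $g=\mathbb E[f(T_d)\mid\mathcal G]$. Define $g_i$ in the same way with key $i$ deleted, so that $g_i$ does not depend on $S_i$.

Restoring key $i$ adds $\varepsilon_i\sum_{j\ne i}H_{ij}\varepsilon_j$ to the statistic. This step is symmetric given $\mathcal G$ and the other signs. Applying Eq. (3.1) and then averaging over those signs gives
$$|g-g_i|\le\tfrac12\|\Delta f\|\sum_{j\ne i}H_{ij}^2\le\tfrac12k^2\|\Delta f\|\,n_i,$$
where $n_i$ is the number of other keys that share a cell with key $i$. The variable $n_i$ is binomial with mean at most $k^2d/M$, so its $r$-th factorial moment is at most $(k^2d/M)^r$. Hence $\|n_i\|_p\lesssim1+d/M$.

Reveal $S_1,\dots,S_d$ in order, and let $\mathbb E_i$ denote expectation given the first $i$ of them. Then $g-\mathbb Eg$ is the sum of the martingale differences $\xi_i=\mathbb E_ig-\mathbb E_{i-1}g$. Since $\mathbb E_ig_i=\mathbb E_{i-1}g_i$, we have $\|\xi_i\|_p\le2\|g-g_i\|_p$. By Eq. (4.2),
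$$\|g-\mathbb Eg\|_p\lesssim\sqrt d\,(1+d/M)\,\|\Delta f\|.$$
Finally, $\mathbb E[f(T_d)\mid F]=\mathbb E[g\mid F]$, and Hölder's inequality with Eq. (2.1) gives
$$\bigl|\mathbb E[g\mid F]-\mathbb Eg\bigr|\le\Pr(F)^{-1/p}\,\|g-\mathbb Eg\|_p\le M^{1/8}\,\|g-\mathbb Eg\|_p .$$
The last two displays prove the claim. ∎

### 4.3 Separating the last two keys

The interaction of the last two keys with the others is one more symmetric step.

**Lemma 4.3 (Comparison with $T^*$).** *For every bounded $f:\mathbb Z\to\mathbb R$,*
$$\bigl|\mathbb E[f(T_d)\mid D]-\mathbb Ef(T^*)\bigr|\lesssim\frac dM\|\Delta f\|,\qquad \bigl|\mathbb Ef(T_d)-\mathbb Ef(T^*)\bigr|\lesssim\Bigl(1+\frac dM\Bigr)\|\Delta f\|.$$

*Proof.* Write $T_d=T_{d-2}+H_{d-1,d}\,\eta+R$, where
$$R=\sum_{i\le d-2}\varepsilon_i\bigl(\varepsilon_{d-1}H_{i,d-1}+\varepsilon_dH_{i,d}\bigr).$$
Flipping both $\varepsilon_{d-1}$ and $\varepsilon_d$ negates $R$ and preserves $T_d-R$. Thus $R$ is symmetric given $T_d-R$. Orthogonality of the sign products gives $\mathbb ER^2=2(d-2)\mathbb EH^2\lesssim d/M$. Both facts also hold given $D$, which changes neither the distribution of the signs nor that of any single overlap in $R$. By Eq. (3.1), deleting $R$ costs $\lesssim(d/M)\|\Delta f\|$ in either case.

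On $D$ we have $T_d-R=T^*$, and $T^*$ is independent of $D$. This proves the first bound. Without conditioning, each of $T_d-R$ and $T^*$ equals $T_{d-2}$ plus an independent symmetric step of size at most $k$. By Eq. (3.1), the two expectations of $f$ differ by at most $k^2\|\Delta f\|$. This proves the second bound. ∎

## 5 The guarantee at all loads

We apply the preceding estimates to a smoothed indicator of a half-line, and then invert the test.

### 5.1 The null distribution is uniformly accurate

We smooth over a small fraction of the scale $c$, rounded up to an integer. For small $c$ the width is one, and the test function is the exact indicator on $\mathbb Z$. The same choice therefore serves the discrete and Gaussian ranges.

**Theorem 5.1 (Uniform CDF approximation with a rate).** *For each $k\ge3$ there is a constant $K_k$ such that, in the model of Section 2, for all $M>k$ and $d\ge2$,*
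$$\sup_{x\in\mathbb R}\bigl|\Pr(\widetilde d\le x\mid F)-G_d(x)\bigr|\le K_kM^{-1/8}.$$

*Proof.* We may assume $M\ge16$. By Eq. (2.2), it suffices to compare $\Pr(T_d\le y\mid F)$ with $\Pr(Y_d\le y)$ for integers $y$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put
$$\delta=M^{-1/8},\qquad h=\lceil\delta c\rceil,\qquad \phi_y(x)=\phi\Bigl(\frac{x-y}h\Bigr).$$

*Smooth test functions.* Let $f=\phi_y$. Finite differences are bounded by the corresponding derivatives, so $\|\Delta f\|\lesssim h^{-2}$ and $\|\Delta^2f\|\lesssim h^{-4}$. Since $h\ge1$ and $c/h\le\delta^{-1}$,
$$c\|\Delta f\|\lesssim\delta^{-1},\qquad c^2\|\Delta f\|\lesssim\delta^{-2},\qquad c^3\|\Delta^2f\|\lesssim\delta^{-3}.$$
If $d\le M/(16k)$, Proposition 4.1 and Lemma 4.3 give
$$\bigl|\mathbb E[f(T_d)\mid F]-\mathbb Ef(T^*)\bigr|\lesssim M^{-1/2}\bigl(1+c\|\Delta f\|\bigr)\lesssim\delta .$$
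If $d>M/(16k)$, then $\sqrt d\,(1+d/M)\lesssim c^2d^{-1/2}\lesssim c^2M^{-1/2}$. Proposition 4.2 and Lemma 4.3 give
$$\bigl|\mathbb E[f(T_d)\mid F]-\mathbb Ef(T^*)\bigr|\lesssim M^{-3/8}c^2\|\Delta f\|\lesssim M^{-3/8}\delta^{-2}=\delta .$$
By Proposition 3.2, replacing $T^*$ with $Y_d$ costs $\lesssim M^{-1/2}\delta^{-3}=\delta$. Thus, for every $d$ and $y$,
$$\bigl|\mathbb E[\phi_y(T_d)\mid F]-\mathbb E\phi_y(Y_d)\bigr|\lesssim\delta. \tag{5.1}$$

*Removing the smoothing.* On $\mathbb Z$ we have $\phi_{y-h+1}\le\mathbf 1_{(-\infty,y]}\le\phi_y$, and the outer functions differ at no more than $2(h-1)$ points. Applying Eq. (5.1) to both gives
$$\bigl|\Pr(T_d\le y\mid F)-\Pr(Y_d\le y)\bigr|\lesssim\delta+(h-1)\max_z\Pr(Y_d=z).$$
If $h=1$, we are done. Otherwise $c>1$, so $d\ge5$ and $2\lambda_d\ge c^2$. Fourier inversion, with $1-\cos t\ge2t^2/\pi^2$ on $[-\pi,\pi]$, yields
$$\max_z\Pr(Y_d=z)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-c^2(1-\cos t)}\,dt\lesssim\frac1c .$$
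Since $h-1<\delta c$, the theorem follows. ∎

### 5.2 The Skellam rule controls the conditional miss rate

A miss requires the rule to reject the true value $d$. Rejection is a lower-tail event, so Theorem 5.1 controls its probability. This gives the main theorem of [13], with a rate.

**Theorem 5.2 (Uniform bound on the conditional miss rate).** *Fix $k\ge3$. In the model of Section 2, for all $M>k$, $d\ge2$, $u\in(0,1/2)$, and every sign composition,*
$$\Pr(U<d\mid F)\le u+K_kM^{-1/8}.$$
*In particular, $\limsup_{M\to\infty}\sup_{d\ge2}\Pr(U<d\mid F)\le u$.*

*Proof.* Let $y$ be the largest integer with $\Pr(Y_d\le y)\le u$. It exists because $0<u<1$. If $U<d$, then $G_d(\widetilde d)\le u$, which by Eq. (2.2) means $T_d\le y$. Theorem 5.1 gives
$$\Pr(U<d\mid F)\le\Pr(T_d\le y\mid F)\le\Pr(Y_d\le y)+K_kM^{-1/8},$$
and the choice of $y$ finishes the proof. ∎

### 5.3 The discrete and Gaussian limits

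The two approximations that serve as inputs in [13], Theorems 5.3(i) and 4.2 there, now follow as consequences. The second concerns the centered estimator and its scale,
$$\widehat d=\frac{\sum_vC_v^2-\frac1M\bigl(\sum_vC_v\bigr)^2}{k(1-k/M)},\qquad s(d)=\sqrt{\frac{2d(d-1)}{M-1}} .$$

**Corollary 5.3 (Discrete and Gaussian limits after failure).** *Fix $k\ge3$ in the model of Section 2.*

*(i) The total variation distance between the distribution of $\widetilde d$ given $F$ and $G_d$ is $O_k(d/M+d^3/M^2)$.*

*(ii) If $M\to\infty$ and $d/\sqrt M\to\infty$, the CDF of $(\widehat d-d)/s(d)$ given $F$ converges uniformly to the standard Gaussian CDF.*

The proof is in Appendix C.

## 6 Related work

**Estimating the difference after failure.** Wu et al. [14] size a second IBLT from the counts of a failed first table. Wu [12] describes the bias that failure causes for the standard IBLT near the peeling threshold. That paper also proves a CLT conditional on the mapping at linear load.

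The closest work is [13], the source of the random-sign encoding, the null distribution, the rule, and the theorem reproved here. We retain four ideas from its proof:

- planting a duplicate pair by size biasing;
- exposing the keys one at a time, which [13] uses for its martingale CLT;
- overcoming the lower bound in Eq. (2.1) by concentration;
- the final test inversion, which goes back to Neyman [10].

Two changes account for most of the simplification. We compare with Skellam steps instead of passing through a Gaussian limit. We also prove concentration for $\mathbb E[f(T_d)\mid\mathcal G]$ itself instead of for statistics of the overlap graph.

**Stopping sets.** Goodrich and Mitzenmacher [6] use a first-moment count to show that duplicate pairs dominate IBLT failure at low load; see also [15]. Our bound on $\mathbb EL$ is a version of that count. Proposition 4.1 corresponds to Lemmas D.1 and D.2 of [13]. Eq. (4.1) lets one count control both the failures without a duplicate pair and the mappings with several pairs.

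**Replacement arguments and Skellam approximation.** The telescoping in Proposition 3.2 is Lindeberg's method [8], in the martingale form used, for example, by Bolthausen [1]. Le Cam [7] replaces summands by Poisson variables in a similar way. Lemma 3.1 is a remainder bound for the even part of Stirling's classical central-difference formula. It is well known that symmetry improves compound Poisson approximation. Čekanavičius and Liaudanskaitė [3] review Presman's Skellam bound for independent three-point variables and extend it to a Markov chain. Gan and Kolaczyk [5] develop Stein's method for the Skellam distribution.

**Concentration of conditional expectations.** It is a standard strategy to identify an averaged distribution first and then show that conditional expectations of test functions concentrate. Meckes [9] uses it for random projections. Bounding martingale differences by deleting one coordinate is the usual device behind inequalities of Efron–Stein type [2].

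## 7 Discussion and conclusion

The uniform guarantee for the Skellam rule follows from a Taylor bound on the integers, a first-moment count, and a martingale moment inequality. The proof uses little about peeling. Failure depends only on the mapping, it has probability at least $M^{-k}$, and at low load it is dominated by duplicate pairs.

Two questions remain. First, we do not claim that the exponent $1/8$ is sharp, and we have not optimized $K_k$. A numerically useful guarantee at practical table sizes would need better estimates. Second, like [13], we assume fully random hashes. It would be useful to know how much independence the guarantee requires.

## Appendix A. Notation

| Notation | Meaning |
|---|---|
| $M$, $k$, $d$, $c$ | number of cells; cells per key; difference size; $d/\sqrt M$ |
| $\mathcal G$, $H_{ij}$ | mapping $(S_1,\dots,S_d)$; number of cells shared by keys $i$ and $j$ |
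| $F$, $D$ | peeling failure; the event $S_{d-1}=S_d$ |
| $T_n$, $\widetilde d$ | quadratic form of the first $n$ keys; $d+\frac2kT_d$ |
| $\eta$, $T^*$, $Y_d$ | $\varepsilon_{d-1}\varepsilon_d$; $k\eta+T_{d-2}$; $k\eta+Z_d$ |
| $G_n$, $U$, $u$ | null CDF; upper bound; target risk |
| $\Delta f$, $\Delta^2f$ | central second and fourth differences |

## Appendix B. Proof of the martingale moment inequality

We prove Eq. (4.2). By induction, it suffices to show that
$$\|X+\xi\|_p^2\le\|X\|_p^2+(p-1)\|\xi\|_p^2$$
for bounded $X$ and $\xi$ with $\mathbb E[\xi\mid X]=0$. This is clear if $X=0$ almost surely.

Otherwise let $q(t)=\mathbb E(X+t\xi)^p$. This polynomial satisfies $q'(0)=0$, and conditional Jensen gives $q(t)\ge q(0)>0$. Put $\psi=q^{2/p}$. Since $2/p\le1$,
$$\psi''\le\frac2p\,q^{2/p-1}q''=2(p-1)\,q^{2/p-1}\,\mathbb E\bigl[(X+t\xi)^{p-2}\xi^2\bigr]\le2(p-1)\|\xi\|_p^2,$$
where the last step is Hölder's inequality. As $\psi'(0)=0$, we obtain $\psi(1)\le\psi(0)+(p-1)\|\xi\|_p^2$. ∎

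## Appendix C. Proof of Corollary 5.3 (discrete and Gaussian limits)

(i) The bound is trivial for $d>M/(16k)$. For smaller $d$, let $f$ be the indicator of any subset of $\mathbb Z$, so that $\|\Delta f\|\le2$ and $\|\Delta^2f\|\le8$. Proposition 4.1, Lemma 4.3, and Proposition 3.2 give
$$\bigl|\mathbb E[f(T_d)\mid F]-\mathbb Ef(Y_d)\bigr|\lesssim\frac dM+\frac{d^2}{M^{3/2}}+\frac{d^3}{M^2}.$$
The middle term is the geometric mean of the other two, so it can be dropped.

(ii) Here $\lambda_d\to\infty$. The characteristic function of $Y_d$ is $\cos(kt)\,e^{-2\lambda_d(1-\cos t)}$, so $Y_d/\sqrt{2\lambda_d}$ converges in distribution to $\mathcal N(0,1)$. Also $\frac2k\sqrt{2\lambda_d}/s(d)\to1$. By Theorem 5.1, the distribution of $(\widetilde d-d)/s(d)$ given $F$ has the same limit.

Since $\sum_vC_v=k\sum_i\varepsilon_i$,
$$\Bigl(1-\frac kM\Bigr)(\widehat d-d)=(\widetilde d-d)-\frac kM\Bigl[\Bigl(\sum_i\varepsilon_i\Bigr)^2-d\Bigr].$$
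The last term depends only on the signs, so it is independent of $F$. Its $L^2$ norm is $\frac kM\sqrt{2d(d-1)}\le k\,s(d)/\sqrt M$. Hence $(\widehat d-d)/s(d)$ given $F$ also converges to $\mathcal N(0,1)$. The limiting CDF is continuous, so the convergence of CDFs is uniform. ∎
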